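# The Minimax Regret Uncapacitated Lot Sizing model: strong NP-hardness and approximation within a factor of two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Minimax Regret Uncapacitated Lot Sizing (MRULS) model with interval setup costs, unit production costs and demands. An exact $O(n^6)$ time algorithm has been claimed for this model. We show that its recursion yields only a lower bound, which we compute in $O(n^3)$ time, and that the model is strongly NP-hard as soon as any one of the three vectors is uncertain. We give a polynomial time 2-approximation algorithm for the full model. Unless every problem in NP can be solved in quasi-polynomial time, no polynomial time algorithm achieves a smaller constant factor, even when only the demand is uncertain.

*Keywords:* minimax regret, lot sizing, interval data, computational complexity, approximation algorithms

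## 1. Introduction

The Uncapacitated Lot Sizing (ULS) model of Wagner and Whitin [1] asks for the cheapest way to meet demands $d_1,\dots,d_n>0$ over $n$ periods. Period $i$ has a setup cost $f_i$, a unit production cost $p_i$ and a unit holding cost $h_i$, all nonnegative. With production $x_i$, inventory $I_i$ and setup indicator $y_i$, the model reads

$$
\begin{aligned}
\min\ &\sum_{i=1}^n (f_iy_i+p_ix_i+h_iI_i)\\
\text{s.t. }\ &I_{i-1}+x_i=I_i+d_i,\quad x_i\le (d_1+\dots+d_n)\,y_i, &&i=1,\dots,n,\\
&I_0=0,\quad x_i,I_i\ge0,\quad y_i\in\{0,1\}, &&i=1,\dots,n.
\end{aligned}
$$

By the Zero Inventory Ordering (ZIO) property, one may serve each demand from the most recent setup. In the Minimax Regret ULS (MRULS) model, the entries of $\mathbf f$, $\mathbf p$ and $\mathbf d$ are only known to lie in intervals. The setups are fixed in advance so as to minimize the worst-case excess over the optimal cost in hindsight.

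Zhang [2] proposed an $O(n^7)$ time algorithm for uncertain demand. Li and Romero Morales [3] claimed $O(n^6)$ time for the full model, $O(n^5)$ for uncertain demand alone and $O(n^4)$ for uncertain $\mathbf f$ and $\mathbf p$ alone. We show that no exact polynomial time algorithm exists in any of these cases unless P = NP. We therefore replace these claims by the following results, where QP denotes the class of problems decidable in time $2^{(\log m)^{O(1)}}$ on inputs of length $m$.

1. The recursion of [3] can be evaluated in $O(n^3)$ time. Its value is a lower bound on the minimax regret, and it is already too small on an instance with three periods (Proposition 3.1 and Example 3.2).
2. A plan with at most twice the optimal regret can be found in polynomial time when $\mathbf f$, $\mathbf p$ and $\mathbf d$ are all uncertain (Theorem 3.4).
3. The model is strongly NP-hard when only $\mathbf d$, only $\mathbf f$ or only $\mathbf p$ is uncertain (Theorems 4.5 and 4.7).
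4. Unless NP ⊆ QP, the factor 2 cannot be lowered to any smaller constant, even when only $\mathbf d$ is uncertain (Theorem 5.4).

When the cost is linear in the uncertain data, solving the midpoint scenario is a 2-approximation, as shown by Kasperski and Zieliński [4] and Conde [5]. This covers uncertain demand alone and uncertain costs alone. The full model is bilinear, and there the midpoint guarantee fails. On the negative side, Averbakh and Lebedev [6] proved that the minimax regret shortest path problem is strongly NP-hard. Kasperski and Zieliński [7] recently obtained inapproximability factors for other interval problems, the largest being $4/3$ for assignment under the Unique Games Conjecture. We know of no earlier hardness result for the MRULS model.

## 2. Formulation and general results

A *scenario* is a vector $\mathbf u=(\mathbf f,\mathbf p,\mathbf d)$ with $f_i\in[\underline f_i,\overline f_i]$, $p_i\in[\underline p_i,\overline p_i]$ and $d_i\in[\underline d_i,\overline d_i]$. All bounds are nonnegative rationals, and $\underline d_i>0$. A *plan* is a set $S\subseteq\{1,\dots,n\}$ of setup periods with $1\in S$. We write $m_t=\max\{i\in S:i\le t\}$, and $\hat m_t$ for the same quantity in a second plan $T$.

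Following [3], let $\alpha_{it}=p_i+h_i+\dots+h_{t-1}$, with extreme values $\underline\alpha_{it}$ and $\overline\alpha_{it}$. The cost of $S$ is

$$C_{\mathbf u}(S)=\sum_{i\in S}f_i+\sum_{t=1}^n\alpha_{m_t,t}\,d_t .$$

Define

$$\rho(S,T)=\max_{\mathbf u}\,[C_{\mathbf u}(S)-C_{\mathbf u}(T)],\qquad R(S)=\max_T\rho(S,T),\qquad R^\star=\min_S R(S).$$

The MRULS model asks for a plan attaining $R^\star$. For any three plans,

$$\rho(M,T)\le\rho(M,S)+\rho(S,T).\tag{1}$$

We first write $\rho$ as a sum over periods. For $i,j\le t$, put $\kappa_t(i,j)=0$ if $i=j$, and otherwise

$$\kappa_t(i,j)=\overline f_t\,[i=t]-\underline f_t\,[j=t]+\max_{d\in\{\underline d_t,\overline d_t\}}(\overline\alpha_{it}-\underline\alpha_{jt})\,d,$$

where $[\cdot]$ is the indicator of a condition. The scenario in the next proof is the extreme one identified in [2, 3].

**Lemma 2.1.** *For all plans $S$ and $T$, we have $\rho(S,T)=\sum_{t=1}^n\kappa_t(m_t,\hat m_t)$.*

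*Proof.* Period $t$ contributes $f_t([m_t=t]-[\hat m_t=t])+(\alpha_{m_t,t}-\alpha_{\hat m_t,t})d_t$ to $C_{\mathbf u}(S)-C_{\mathbf u}(T)$. This is at most $\kappa_t(m_t,\hat m_t)$, with equality if $m_t=\hat m_t$.

Let $J_i=\{t:m_t=i\}$ and $\hat J_i=\{t:\hat m_t=i\}$. Each set is empty or an interval starting at $i$, so one contains the other. Put $(f_i,p_i)$ at the upper bounds if $\hat J_i\subsetneq J_i$, and at the lower bounds otherwise. If $m_t=i\ne j=\hat m_t$, then $t\in J_i\setminus\hat J_i$ and $t\in\hat J_j\setminus J_j$. Hence the costs of $i$ are at their upper bounds and those of $j$ at their lower bounds. Choosing each $d_t$ to attain the maximum in $\kappa_t$ gives equality in all periods at once. □

Let $\mathcal N$ be the network with nodes $(t,j)$, $1\le j\le t\le n$, and arcs from $(t,j)$ to $(t+1,j)$ and $(t+1,t+1)$ for $t<n$. Through the nodes $(t,m_t)$, plans correspond to paths from $(1,1)$ to the last layer. By Lemma 2.1, $R(S)$ is the weight of a longest path under the node weights $\kappa_t(m_t,j)$. It can thus be computed in $O(n^2)$ time, and it is an integer if the data are integers.

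## 3. The algorithms

In this section we determine what the dynamic program of [3] computes, and then present the approximation algorithm.

### 3.1. The dynamic programming bound

Add a dummy setup $n+1$ to all plans. The *state* of $T$ at $t$ is $\sigma=(\hat m_t,\hat l_t)$, where $\hat l_t$ is the first setup of $T$ not earlier than $t$. The recursion of [3] starts from $G(1,(1,1))=0$ and sets

$$G(t,\sigma)=\min_{k<t}\ \max_{\sigma'}\ \{G(k,\sigma')+\phi(k,\sigma',t,\sigma)\}.\tag{2}$$

Here $\sigma'$ ranges over the states at $k$ compatible with $\sigma$, and $\phi$ is the worst-case regret of the periods $k,\dots,t-1$ when they form one lot of $S$. In our notation, $\phi$ is the maximum of $\sum_{i=k}^{t-1}\kappa_i(k,\hat m_i)$ over the plans $T$ with these two states. The output is $\Gamma=G(n+1,(n+1,n+1))$.

**Proposition 3.1.** *The value $\Gamma$ can be computed in $O(n^3)$ time, and $\Gamma\le R^\star$.*

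*Proof.* By induction on $t$, the value $G(t,\sigma)$ depends on $\sigma$ only through $j=\hat m_t$, and equals $G(t,j)=\min_{k<t}W_k(t,j)$, where

$$W_k(t,j)=\max_{T:\ \hat m_t=j}\Big\{G(k,\hat m_k)+\sum_{i=k}^{t-1}\kappa_i(k,\hat m_i)\Big\}.$$

Indeed, the expression in braces does not involve the setups after $t$. Starting from $W_k(k,j)=G(k,j)$, we have

$$W_k(t+1,j)=W_k(t,j)+\kappa_t(k,j)\quad(j\le t),\qquad W_k(t+1,t+1)=\max_{j\le t}W_k(t+1,j).$$

Processing $k=1,\dots,n$ in order takes $O(n^2)$ time for each $k$.

Now fix a plan $S$. We claim that $G(t,j)\le\max_{T:\hat m_t=j}\sum_{i<t}\kappa_i(m_i,\hat m_i)$ for every setup $t$ of $S$. This follows by induction: take for $k$ the preceding setup of $S$, and join paths of $\mathcal N$ at the node $(k,\hat m_k)$. For $t=n+1$ we obtain $\Gamma\le R(S)$. □

In (2), the setups chosen before $k$ may depend on the adversary's state $\sigma'$. A plan has to be fixed without this information, and the difference matters.

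**Example 3.2.** Let $n=3$, and let $f_i=3$, $p_i=0$, $h_i=1$ and $d_i\in[1,5]$ for all $i$. The costs and the values $\rho(S,T)$ are as follows.

| $S$ | $C_{\mathbf u}(S)$ | $T=\{1\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{1,2,3\}$ | $R(S)$ |
|---|---|---|---|---|---|---|
| $\{1\}$ | $3+d_2+2d_3$ | 0 | 7 | 7 | 9 | 9 |
| $\{1,2\}$ | $6+d_3$ | 1 | 0 | 4 | 2 | 4 |
| $\{1,3\}$ | $6+d_2$ | 1 | 4 | 0 | 2 | 4 |
| $\{1,2,3\}$ | $9$ | 3 | 2 | 2 | 0 | 3 |

Thus $R^\star=3$. However, $G(3,1)=0$ by omitting setup 2, $G(3,2)=0$ by using it, and $G(3,3)=2$. Therefore $W_3(4,4)=\max\{0+1,\,0+2,\,2+0\}=2$, and $\Gamma=\min\{9,4,2\}=2$.

### 3.2. The approximation algorithm

We relax the choice of $S$ to a random plan and dualize the adversary's path problem. For linear interval costs, such a dualization appears in [8] and random solutions are studied in [9]. Consider the linear program

$$
\begin{aligned}
\min\ &\lambda\\
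\text{s.t. }\ &\textstyle\sum_{i\le t}\mu_{it}=1 &&1\le t\le n,\\
&\mu_{ii}\ge\mu_{i,i+1}\ge\dots\ge\mu_{in}\ge0 &&1\le i\le n,\\
&\omega_{jt}\ge\omega_{j',t-1}+\textstyle\sum_{i\le t}\kappa_t(i,j)\mu_{it} &&\text{for each arc }((t-1,j'),(t,j))\text{ of }\mathcal N,\\
&\omega_{11}=0,\quad\lambda\ge\omega_{jn} &&1\le j\le n.
\end{aligned}\tag{3}
$$

For fixed $\boldsymbol\mu$, the least feasible $\lambda$ is the longest path weight

$$\max_T\ \sum_{t}\sum_{i\le t}\kappa_t(i,\hat m_t)\,\mu_{it}.\tag{4}$$

The algorithm has two steps.

1. Find an optimal solution $(\lambda^\star,\boldsymbol\mu,\boldsymbol\omega)$ of (3).
2. Return the plan $M$ given by a shortest path in $\mathcal N$, where node $(t,i)$ has weight $\sum_{j\le t}\kappa_t(i,j)\mu_{jt}$.

Note that $\boldsymbol\mu$ describes the planner in the first step and the adversary in the second.

**Lemma 3.3.** *If $\boldsymbol\mu$ is feasible in (3), there is a random plan with $\Pr(m_t=i)=\mu_{it}$ for all $i\le t$.*

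*Proof.* Start with $m_1=1$. Given $m_t=i$, let $m_{t+1}=i$ with probability $\mu_{i,t+1}/\mu_{it}$, and let $m_{t+1}=t+1$ otherwise. By induction, states with $\mu_{it}=0$ are never reached and $\Pr(m_{t+1}=i)=\mu_{i,t+1}$ for $i\le t$. The remaining probability is $\mu_{t+1,t+1}$. □

**Theorem 3.4.** *The algorithm runs in polynomial time, and $\lambda^\star\le R^\star\le R(M)\le2\lambda^\star$.*

*Proof.* For $\mu_{it}=[m_t=i]$, expression (4) equals $R(S)$. Hence $\lambda^\star\le R^\star$.

Let $S$ and $S'$ be independent random plans obtained from the optimal $\boldsymbol\mu$ by Lemma 3.3. By Lemma 2.1 and (4),

$$\mathbb E\,\rho(S,T)\le\lambda^\star\quad\text{for every fixed plan }T.\tag{5}$$

By Lemma 2.1 again, Step 2 minimizes $\mathbb E\,\rho(M,S)$ over all plans $M$. Consequently

$$\mathbb E\,\rho(M,S)\le\mathbb E\,\rho(S',S)\le\lambda^\star,$$

where the last inequality is (5) applied to $S'$, conditionally on $S$. Taking expectations in (1) gives $\rho(M,T)\le2\lambda^\star$ for every $T$.

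Finally, (3) has $O(n^2)$ variables and constraints, and Step 2 needs $O(n^3)$ arithmetic operations. □

The midpoint scenario does not give this guarantee. Take $n=2$, $\mathbf h=\mathbf 0$, $\mathbf f=(0,11)$, $p_1\in[0,2]$, $p_2=0$, $d_1=1$ and $d_2\in[1,19]$. Then $C_{\mathbf u}(\{1\})-C_{\mathbf u}(\{1,2\})=p_1d_2-11$. The midpoint selects $\{1\}$, whose regret is 27, whereas $R^\star=11$.

## 4. Single type uncertainty

In this section we show that each type of uncertainty makes the model hard on its own. All the reductions use one construction, which turns the paths of a network into production plans.

### 4.1. Paths as production plans

A *labelled network* has node layers $V_0,\dots,V_H$ and arc layers $E_1,\dots,E_H$, where the arcs of $E_t$ lead from $V_{t-1}$ to $V_t$. A *path* always runs from $V_0$ to $V_H$. We require that $|E_1|=1$ and that every node lies on a path. Each node $v$ has a label $\pi(v)\in\{0,\dots,P\}$, where $P\ge1$, and the labels within a layer are distinct.

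We identify the $n$ arcs with periods. They are ordered by layer and, within a layer, by nonincreasing label of the tail. Every path is then a plan. The head of an arc $e$ is denoted by $e^+$.

**Lemma 4.1.** *Let $X=15n^2P$. One can construct in polynomial time a ULS instance $(\mathbf f^0,\mathbf p^0,\mathbf d^0)$ with $\mathbf h=\mathbf 0$ and cost function $C^0$ such that:*

*(i) the data are integers bounded by a polynomial in $X$, and $p^0_e=(H-t)X^2+\pi(e^+)$ for $e\in E_t$;*

*(ii) all paths have the same cost, and every other plan costs at least 1 more.*

*Proof.* Define $\mathbf p^0$ by (i). The last period of each layer has demand $X^2$, and all other periods have demand 2.

Fix $t$, let $n_t=|E_t|$, and let $\tau_1\ge\dots\ge\tau_{n_t}$ be the tail labels of the arcs of $E_t$. For $v\in V_{t-1}$ and the $k$th arc $e$ of $E_t$, put

$$g(v,e)=\sum_{j<k}\big(2\pi(v)-\tau_j-\tau_{j+1}\big),\qquad\gamma(v)=\min_{e\in E_t}g(v,e)\le0 .$$

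For $v\in V_H$, put $\gamma(v)=0$. The arcs leaving $v\in V_{t-1}$ occupy consecutive positions $k_1,\dots,k_2$. The $j$th summand is negative for $j<k_1$, zero for $k_1\le j<k_2$, and positive for $j\ge k_2$. Hence

$$g(v,e)=\gamma(v)\iff e\text{ leaves }v.\tag{6}$$

The $k$th arc $e$ of $E_t$ receives the setup cost

$$f^0_e=X^3-2(k-1)X^2-\sum_{j<k}(\tau_j+\tau_{j+1})-\big(2(n_t-k)+X^2\big)\pi(e^+)-\gamma(e^+).$$

Then $f^0_e\ge X^3-7nPX^2>0$, and (i) holds.

To prove (ii), subtract $(H-t)X^2$ from the cost of each unit demanded in layer $t$. This lowers the cost of all plans equally. A unit produced in $e\in E_{t'}$ for layer $t$ now costs $(t-t')X^2+\pi(e^+)\ge0$. There are three kinds of plans.

- Some layer has no setup. Its last demand alone costs at least $X^4>HX^3$.
- There are at least $H+1$ setups. As $H+1\le2n$, they cost at least $(H+1)X^3-14n^2PX^2>HX^3$.
- Each layer $t$ has exactly one setup $e_t$. Write $v_t=e_t^+$, and let $v_0$ be the node of $V_0$. If $e_t$ is in position $k$, the demands of layer $t$ cost
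$$2(k-1)\big(X^2+\pi(v_{t-1})\big)+\big(2(n_t-k)+X^2\big)\pi(v_t).$$
Adding $f^0_{e_t}$ gives $X^3+g(v_{t-1},e_t)-\gamma(v_t)$. Since $\gamma(v_0)=\gamma(v_H)=0$, the plan costs
$$HX^3+\sum_{t=1}^H\big[g(v_{t-1},e_t)-\gamma(v_{t-1})\big].$$

By (6), paths cost $HX^3$ and all other plans cost more. As all costs are integers, (ii) follows. □

We introduce uncertainty by scaling this instance and perturbing it.

**Lemma 4.2.** *Suppose that an MRULS instance satisfies $C_{\mathbf u}(S)=\Omega\,C^0(S)+\Delta_{\mathbf u}(S)$ for all plans and scenarios, where $0\le\Delta_{\mathbf u}(S)\le U$ and $\Omega=2U+1$. Then*

$$R^\star=\min_{S\text{ path}}\ \max_{T\text{ path}}\ \max_{\mathbf u}\,[\Delta_{\mathbf u}(S)-\Delta_{\mathbf u}(T)].$$

*Proof.* In every scenario, a plan that is not a path costs at least $\Omega-U>U$ more than any path. It is therefore never optimal in hindsight, and its regret exceeds $U$. Every path has regret at most $U$, and $C^0$ is constant on paths. □

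### 4.2. Demand uncertainty

Let $v_t$ and $\hat v_t$ be the nodes of $V_t$ on the paths $S$ and $T$. For arc weights $a_e$, write $a(S)=\sum_{e\in S}a_e$.

**Lemma 4.3.** *Given a labelled network and nonnegative integers $a_e$ and $\delta_1,\dots,\delta_H$, one can construct in polynomial time an MRULS instance in which only the demand is uncertain and*

$$R^\star=\min_{S\text{ path}}\ \max_{T\text{ path}}\Big\{a(S)-a(T)+\sum_{t=1}^H\delta_t\max\{0,\pi(v_t)-\pi(\hat v_t)\}\Big\}.\tag{7}$$

*Its data are integers bounded by a polynomial in $n$, $P$, $\max_e a_e$ and $\max_t\delta_t$.*

*Proof.* Let $U=\sum_ea_e+(\max_ep^0_e)\sum_t\delta_t$ and $\Omega=2U+1$. Take $f_e=\Omega f_e^0+a_e$, $\mathbf p=\mathbf p^0$ and $\underline d_e=\Omega d^0_e$. Let $\overline d_e=\underline d_e+\delta_t$ for the last period of layer $t$, and $\overline d_e=\underline d_e$ otherwise. Then Lemma 4.2 applies. A path serves the last period of layer $t$ at unit cost $(H-t)X^2+\pi(v_t)$, which gives (7). □

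By an *automaton* of length $N$ we mean a directed multigraph with $N+1$ layers of nodes, a single node in the first layer, and arcs between consecutive layers that carry letters of an alphabet $\Sigma$. It *accepts* the words spelled by paths from the first layer to the last. Let $\operatorname{agr}(w,w')$ be the number of positions in which two words agree. For an automaton $\mathcal A$ that accepts some word, define

$$\operatorname{val}(\mathcal A)=\min_{w\in\Sigma^N}\ \max_{w'\text{ accepted}}\operatorname{agr}(w,w').$$

**Proposition 4.4.** *From such an automaton, one can construct an integer $L>0$ and an MRULS instance in which only the demand is uncertain, such that*

$$\big|R^\star/L-N-\operatorname{val}(\mathcal A)\big|\le1/3 .$$

*The data are integers. Their magnitude and the construction time are polynomial in $|\Sigma|$ and the size of $\mathcal A$.*

*Proof.* Delete the nodes of $\mathcal A$ that lie on no accepting path. Let $\mathcal F$ be the automaton with one node per layer that accepts all words. In both automata, replace each arc by a chain with $|\Sigma|$ internal nodes, indexed by the letters in a fixed order. For an arc with letter $b$, mark nodes as follows:

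- in $\mathcal F$, mark only the internal node $b$;
- in $\mathcal A$, mark all internal nodes except $b$.

Add a single first arc. Join its head to the initial nodes of $\mathcal F$ and $\mathcal A$ by two chains, each with $3N$ internal nodes. Mark the internal nodes of the chain leading to $\mathcal A$.

Let $n$ be the number of arcs and $L=3n^2$. Label the nodes of each layer by distinct numbers in $\{0,\dots,n-1\}$, and add $L$ to the label of every marked node. Put $a_e=LN$ on the first arc of the chain leading to $\mathcal F$, and $a_e=0$ elsewhere. Apply Lemma 4.3 with all $\delta_t=1$. After division by $L$, the expression in braces in (7) differs by at most $Hn/L\le1/3$ from

$$\rho'(S,T)=\frac{a(S)-a(T)}L+\big|\{t:\ v_t\text{ is marked and }\hat v_t\text{ is not}\}\big| .$$

Suppose that $S$ runs through $\mathcal F$ and spells $w$. It has $N$ marked nodes, so $\rho'(S,T)\le N$ if $T$ also runs through $\mathcal F$. If $T$ runs through $\mathcal A$ and spells $w'$, then $\rho'(S,T)=N+\operatorname{agr}(w,w')$.

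If instead $S$ runs through $\mathcal A$, any $T$ through $\mathcal F$ gives $\rho'(S,T)\ge-N+3N=2N$. Since $\operatorname{val}(\mathcal A)\le N$, it follows that $\min_S\max_T\rho'(S,T)=N+\operatorname{val}(\mathcal A)$. □

**Theorem 4.5.** *The MRULS model is strongly NP-hard when only the demand is uncertain.*

*Proof.* Take a nonempty 3-SAT formula with $N$ variables and three distinct variables in each clause. For each clause, an automaton over $\{0,1\}$ with one node per layer accepts exactly the assignments violating it. Identify the initial nodes of these automata to obtain $\mathcal A$.

If the formula is unsatisfiable, then $\operatorname{val}(\mathcal A)=N$. Otherwise $\operatorname{val}(\mathcal A)\le N-1$. By Proposition 4.4, the formula is satisfiable if and only if $R^\star\le L(2N-\frac12)$. □

These instances contain speculative motives for holding stock. Ordinary NP-hardness persists without them.

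**Proposition 4.6.** *The MRULS model is NP-hard when only the demand is uncertain, $\mathbf p=\mathbf 0$ and $\mathbf h\ge\mathbf 0$.*

*Proof.* Let $b_1,\dots,b_N$ be an instance of Partition with sum $B$. Let $V_0$ and $V_1$ be single nodes joined by an arc. For $t=1,\dots,N$, the layer $V_{2t}$ has labels $0,1,2,3$ and the layer $V_{2t+1}$ has labels $0,1,3$. Join $V_1$ to all of $V_2$. From there on, join nodes of consecutive layers if their labels are both 0, both 3, or both in $\{1,2\}$.

Put $\delta_{2t}=2b_t$, and $a_e=b_t(3-\pi(e^+))$ for $e\in E_{2t}$. All other weights are zero. The expression in braces in (7) becomes $\sum_tb_t|\pi(v_{2t})-\pi(\hat v_{2t})|$. The two outer paths have regret $3B$. Any other path chooses label 2 for a subset of the items, of total weight $\beta$, and has regret $\max\{B+\beta,\,2B-\beta\}$. So $R^\star\le3B/2$ if and only if a partition exists.

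Order arcs with a common tail by nonincreasing label of the head. In this network, $p^0_1\ge\dots\ge p^0_n$ then holds. Replacing $\mathbf p^0$ by $\mathbf p=\mathbf 0$ and $h_i=p^0_i-p^0_{i+1}$ for $i<n$ lowers the cost of every plan by $\sum_tp^0_td_t$, so no regret changes. □

### 4.3. Production cost function uncertainty

We use the following result of Averbakh and Lebedev [6]. Given a directed acyclic network with a source, a sink and arc lengths $a_e\in[\underline a_e,\overline a_e]$, where $\underline a_e,\overline a_e\in\{0,1\}$, it is NP-hard to determine the integer

$$R_0=\min_S\max_T\max_{\mathbf a}\,[a(S)-a(T)],$$

where $S$ and $T$ range over source–sink paths.

**Theorem 4.7.** *The MRULS model is strongly NP-hard when only $\mathbf f$ is uncertain, and also when only $\mathbf p$ is uncertain.*

*Proof.* Delete the nodes that lie on no source–sink path. Add a first arc and subdivide arcs so that the network is layered and every arc with $\overline a_e=1$ has a unique successor. In a subdivision, one piece keeps the original interval. All new arcs get $[0,0]$, so $R_0$ is unchanged. Label the nodes with $P=n$ and apply Lemma 4.1.

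For uncertain setup costs, take $\mathbf p=\mathbf p^0$, $\mathbf d=\Omega\mathbf d^0$ and $f_e=\Omega f^0_e+a_e$ with $a_e\in[\underline a_e,\overline a_e]$. Lemma 4.2 with $U=n$ gives $R^\star=R_0$.

For uncertain unit costs, let $Q=\sum_ed^0_e$, $L=3nQ$ and $U=LQ$. Take $\mathbf f=\Omega\mathbf f^0$ and $\mathbf d=\mathbf d^0$. An arc with $\overline a_e=1$ has the same lot size $x_e\in[1,Q]$ on all paths containing it, because its successor is unique. Give it the unit cost

$$p_e=\Omega p^0_e+\lfloor L/x_e\rfloor\,a_e,\qquad a_e\in[\underline a_e,\overline a_e],$$

and let $p_e=\Omega p_e^0$ for all other arcs. Lemma 4.2 applies, and on paths $L\,a(S)-nQ\le\Delta_{\mathbf u}(S)\le L\,a(S)$. Hence $|R^\star/L-R_0|\le1/3$, which determines $R_0$. In both cases the data are polynomially bounded integers. □

Regrets in these instances and in those of Theorem 4.5 are polynomially bounded integers. Unless P = NP, none of the three cases therefore has a fully polynomial time approximation scheme.

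## 5. Optimality of the factor two

By Proposition 4.4, a gap of almost 2 follows if it is hard to distinguish $\operatorname{val}(\mathcal A)=N$ from $\operatorname{val}(\mathcal A)<N/s$ for a large constant $s$. To obtain this, we encode truth assignments by an error-correcting code and let the automaton list-decode a few variables at a time.

### 5.1. Two auxiliary lemmas

Fix a 3-SAT formula. A 0–1 assignment to a set $Z$ of variables is *consistent* if it satisfies every clause whose variables all lie in $Z$. Throughout, sets of variables are nonempty. Put $r_0=1$ and $r_\ell=3(r_{\ell-1}+1)$. The first lemma is a simple case of the combinatorial gap theorem of Barto and Kozik [10]. We include a direct proof.

**Lemma 5.1.** *Suppose that each set $Z$ of at most $r_\ell$ variables has a list $\Lambda(Z)$ of consistent assignments with $1\le|\Lambda(Z)|\le\ell$. Suppose also that members of $\Lambda(Z)$ restrict to members of $\Lambda(Z')$ whenever $Z'\subseteq Z$. Then the formula is satisfiable.*

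*Proof.* We use induction on $\ell$. For $\ell=0$ the hypothesis cannot hold. Let $\ell\ge1$ and $r=r_{\ell-1}$.

Suppose first that some variable $z$ takes both values within $\Lambda(Z)$ for every $Z\ni z$ with $|Z|\le r+1$. For $|Z|\le r$, define

$$\Lambda'(Z)=\{a|_Z:\ a\in\Lambda(Z\cup\{z\}),\ a_z=0\}.$$

These lists satisfy the hypothesis for $\ell-1$, so the formula is satisfiable.

Otherwise, each variable $z$ lies in a set $Z_z$ of size at most $r+1$ such that all members of $\Lambda(Z_z)$ give $z$ the same value $a^\star_z$. Given a clause, let $Z$ be the union of the sets $Z_z$ over its variables. Then $|Z|\le r_\ell$. Any member of $\Lambda(Z)$ satisfies the clause and agrees with $a^\star$ on its variables. Hence $a^\star$ satisfies every clause. □

Let $\mathbb F$ be the field with $q$ elements, where $q$ is prime. For $z\in\{0,1\}^k$ we define a linear space $K_z$ of functions $\mathbb F^k\to\mathbb F$. If $k=0$, it contains all functions. If $z=(z_1,z')$, then $c\in K_z$ if and only if

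- $c(b,\cdot)\in K_{z'}$ for every $b\in\mathbb F$, and
- the map $b\mapsto c(b,z')$ is affine.

Every multilinear polynomial in $k$ variables belongs to every such $K_z$.

**Lemma 5.2.** *If $c,c'\in K_z$ and $c(z)\ne c'(z)$, then $c$ and $c'$ agree on at most a fraction $k/q$ of $\mathbb F^k$.*

*Proof.* We show that any $c\in K_z$ with $c(z)\ne0$ is nonzero at $(q-1)^k$ or more points. This is clear for $k=0$. For $k\ge1$, the affine map $b\mapsto c(b,z')$ is nonzero at $z_1$, and hence at $q-1$ or more values of $b$. Induction applies to each corresponding $c(b,\cdot)$. The lemma follows by linearity and $(1-1/q)^k\ge1-k/q$. □

### 5.2. The gap construction

The automaton below decodes one coordinate at a time. Recursive decoding of a corrupted stream in small space is due to Gupta and Zhang [11] and, with tensor codes, to Gupta, Guruswami and Singhal [12]. We need a deterministic list-decoding version, which we prove in full.

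**Proposition 5.3.** *Fix an integer $s\ge1$. From a 3-SAT formula with $2^D$ variables, $D\ge1$, one can construct in time $2^{D^{O(1)}}$ an automaton of length $N\ge s$, over an alphabet of size $O(D)$, such that:*

*(i) if the formula is unsatisfiable, every word is accepted;*

*(ii) if it is satisfiable, some word agrees with every accepted word in fewer than $N/s$ positions.*

*Proof.* Choose a prime $q$ with $2s^2D<q\le4s^2D$. Let $N=q^D$ and $r=r_{2s}$. Identify the variables with the points of $\{0,1\}^D$. Identify words over $\mathbb F$ with functions $w:\mathbb F^D\to\mathbb F$, listed in lexicographic order.

For a word $w$ and a set $Z$ of at most $r$ variables, let $\Lambda_w(Z)$ consist of the consistent assignments $a\in\{0,1\}^Z$ that have a *witness*, meaning a function $c$ with

$$c\in\bigcap_{z\in Z}K_z,\qquad c|_Z=a,\qquad\operatorname{agr}(c,w)\ge N/s .$$

These lists are closed under restriction.

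We claim that $|\Lambda_w(Z)|<2s$. Otherwise, take witnesses of $2s$ distinct members. By Lemma 5.2, any two agree in at most $DN/q$ positions. By inclusion–exclusion, the number of positions where some witness agrees with $w$ is at least

$$2s\cdot\frac Ns-\binom{2s}2\frac{DN}q>N,$$

which is impossible.

The automaton will accept $w$ exactly when some list $\Lambda_w(Z)$ is empty. If a word is rejected, Lemma 5.1 shows that the formula is satisfiable. This proves (i).

For (ii), let $w^\star$ be the multilinear polynomial that coincides on $\{0,1\}^D$ with a satisfying assignment. If $\operatorname{agr}(w^\star,w)\ge N/s$, then $w^\star$ is a witness for every $Z$, so $w$ is rejected.

It remains to construct the automaton. Fix $Z$, and write $z^{>k}=(z_{k+1},\dots,z_D)$. For a prefix $\beta\in\mathbb F^k$ and $a\in\mathbb F^Z$, let $A_\beta(a)$ be the largest agreement of $w(\beta,\cdot)$ with a function $c$ such that

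$$c\in K_{z^{>k}}\quad\text{and}\quad c(z^{>k})=a_z\qquad\text{for all }z\in Z.$$

Put $A_\beta(a)=-\infty$ if there is no such function. The table of the empty prefix determines $\Lambda_w(Z)$. For $k=D$, the table $A_\beta$ depends only on the letter $w(\beta)$. For $k<D$,

$$A_\beta(a)=\max_{g\in\mathbb F^Z}\ \sum_{b\in\mathbb F}A_{(\beta,b)}\Big(\big(a_z+g_z(b-z_{k+1})\big)_{z\in Z}\Big).\tag{8}$$

To see this, let $g_z$ be the slope of the affine map $b\mapsto c(b,z^{>k+1})$, which takes the value $a_z$ at $z_{k+1}$. Once the slopes are fixed, the conditions on the functions $c(b,\cdot)$ are independent of each other. They are exactly the conditions defining the summands.

Now read $w$ letter by letter. Whenever the $q$ tables $A_{(\beta,b)}$ of a prefix $\beta$ are complete, compute $A_\beta$ by (8) and discard them. Between letters, at most $Dq$ tables are stored. Each has at most $q^r$ entries, taken from $\{-\infty,0,\dots,N\}$. At each position, the number of possible memory contents is thus at most

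$$(N+2)^{Dq^{r+1}}=2^{D^{O(1)}},$$

since $r$ is constant and $q=O(D)$.

Use the reachable memory contents as nodes and the updates as arcs. In the last layer, keep the nodes for which $\Lambda_w(Z)$ is empty. Finally, identify the initial nodes of the $2^{O(D)}$ automata obtained for the different sets $Z$. All of this takes time $2^{D^{O(1)}}$. □

**Theorem 5.4.** *Let $0<\varepsilon<1$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no polynomial or quasi-polynomial time algorithm always finds a plan with regret at most $(2-\varepsilon)R^\star$, even when only the demand is uncertain.*

*Proof.* Suppose that such an algorithm exists, and fix an integer $s\ge5/\varepsilon$. Given a 3-SAT formula, pad the number of variables to a power of two and apply Proposition 5.3. If the automaton accepts no word, the formula is satisfiable by (i). Otherwise, apply Proposition 4.4. Since $N\ge s$,

$$
\begin{aligned}
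R^\star&\ge L\,(2N-\tfrac13)\ge LN\,(2-1/s)&&\text{if the formula is unsatisfiable},\\
R^\star&\le L\,(N+N/s+\tfrac13)\le LN\,(1+2/s)&&\text{if it is satisfiable}.
\end{aligned}
$$

Moreover, $(2-\varepsilon)(1+2/s)<2-\varepsilon+4/s\le2-1/s$. The formula is therefore satisfiable if and only if the returned plan $M$ has $R(M)<LN(2-1/s)$. By Section 2, this can be checked in time polynomial in the size of the instance. The whole procedure decides 3-SAT in quasi-polynomial time. □

## 6. Conclusions

We have shown that the MRULS model is strongly NP-hard under each single type of uncertainty. The recursion previously proposed for it gives a lower bound, computable in $O(n^3)$ time, that need not be attained. A linear program followed by one shortest path computation gives a 2-approximation for the full model. Unless NP ⊆ QP, this is the best constant factor achievable in polynomial time, both for the full model and for demand uncertainty alone. Theorem 5.4 relies on uncertain demand and on speculative costs, and we make no claim about the best factor when either is absent.
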